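# On the Regret of Single-Loop Regret Matching with Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with no internal regret are the standard route to correlated equilibria. The classical ones compute a stationary distribution in every round. Greenwald, Li and Schudy (2008) replaced this computation by one warm-started power iteration and proved regret $\mathcal O(T^{9/10})$, compared with $\mathcal O(\sqrt T)$ for the exact solution. We determine the true rate. For any fixed number $m\ge3$ of actions, the worst-case regret of their algorithm is $\Theta(T^{2/3})$. With polynomial weights of degree $p\ge1$ it is $\Theta(T^{(p+1)/(2p+1)})$, and for Young's incremental regret matching it is $\Theta(T^{3/4})$. In contrast, with exponential weights, one power iteration per round gives swap regret of the optimal order $\sqrt T$. The upper bounds are polynomial in $m$. They follow from a tracking inequality for moving Markov chains that involves no spectral gap or condition number.

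## 1 Introduction

Internal regret connects online learning with calibration and correlated equilibrium (Foster and Vohra, 1999; Hart and Mas-Colell, 2000). In round $t$, a learner chooses a distribution $x_t$ over $m$ actions and then observes a payoff vector $u_t\in[0,1]^m$. Its regret for having played $j$ instead of $k$ is

$$D_T(j,k)=\sum_{t=1}^T r_t(j,k),\qquad r_t(j,k)=x_t(j)\big(u_t(k)-u_t(j)\big).\tag{1}$$

The learner wants all these quantities to be small for every payoff sequence.

The expensive step in the classical algorithms is a linear system. They turn $D_t$ into a stochastic matrix $P_t$ and choose the next distribution to satisfy

$$x_{t+1}(I-P_t)=0.\tag{2}$$

This gives regret $\mathcal O(\sqrt T)$, but requires a factorization or an inner loop in each round. The single-loop alternative keeps the previous distribution and takes one step:

$$x_{t+1}=x_tP_t.\tag{3}$$

Young (2004) considered such a rule under the name incremental conditional regret matching. Greenwald et al. (2008) proved regret $\mathcal O(T^{9/10})$ for their Power Iteration (PI) algorithm. To our knowledge, this bound has been neither improved nor matched by a lower bound. This leaves a basic question: **how much regret is lost when the linear solve is replaced by one warm-started step?**

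We approach the question through single-loop bilevel optimization. Zhou et al. (2026) track a moving linear system with one warm-started Richardson step per iteration. They bound the accumulated tracking error by the drift of the system and insert that bound into the outer descent inequality. Update (3) is a Richardson step for (2), so the same plan applies. Their argument, however, uses a contraction supplied by strong convexity. Here the adversary controls the conditioning, and $P_t$ can be reducible or mix arbitrarily slowly.

**Contributions.**

- **Exact exponents.** PI has worst-case regret $\Theta(T^{2/3})$. We also find the exponent for every polynomial degree $p\ge1$ and for Young's rule. The lower bounds use three actions, and no logarithmic factor separates them from the upper bounds (Theorem 8).
- **An optimal horizon dependence with one step.** With exponential weights, update (3) has swap regret $\mathcal O(m^{9/4}\sqrt{T\log m})$ (Theorem 9).
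- **Technical methodology.** We measure tracking error by the distance the iterate would still travel if the matrix were frozen. This quantity is bounded by a polynomial in $m$ and is stable under relative perturbations of the matrix, regardless of the mixing time.

## 2 Related Work

Fixed-point algorithms for internal regret go back to Foster and Vohra (1999) and Hart and Mas-Colell (2000). Cesa-Bianchi and Lugosi (2003) and Greenwald et al. (2006) analyze polynomial and exponential weights. Blum and Mansour (2007) give a reduction from swap regret to external regret, and Hazan and Kale (2007) relate regret minimization to approximate fixed-point computation. Hart and Mas-Colell (2000) also study a procedure that moves a sampled pure action along a Markov chain. That is a different process from the deterministic update (3), and we do not treat it.

Several methods reduce the cost of (2) while keeping an inner solver. Mohri and Yang (2017) use a data-dependent number of power iterations. Zhang et al. (2024) obtain an $\epsilon$-accurate expected fixed point from $\mathcal O(1/\epsilon)$ iterates. Directed Laplacian solvers approximate stationary distributions in time nearly linear in the size of the matrix (Cohen et al., 2018).

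Exact stationary distributions are stable under relative perturbations of the transition probabilities (O'Cinneide, 1993). Stability of exact fixed points underlies fast rates in games (Chen and Peng, 2020; Pollatos and Marchesi, 2026).

**Comparison with Our Result.** We improve the exponent of Greenwald et al. (2008) from $9/10$ to $2/3$ and prove that it cannot be improved further. Lemma 3 extends relative stability from the stationary distribution to the total variation of the entire power-iteration trajectory. Our claims of tightness concern $T$. The powers of $m$ are not optimized and exceed those available with an exact solve.

## 3 Background and Algorithm

Distributions are row vectors, $e_j$ is the $j$th coordinate vector, and $R_t=(D_t)_+$ is the entrywise positive part of $D_t$.

**Transition Matrices.** We specify the off-diagonal entries of $P_t$. The diagonal makes each row sum to one.

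- **Poly($p$)**, with $p\ge1$. Set $P_t(j,k)=R_t(j,k)^p/Z_t$, where $Z_t=\sum_{j\ne k}R_t(j,k)^p$. If $Z_t=0$, set $P_t=I$. The case $p=1$ is PI.
- **Time($\nu$)**, with $\nu\ge m-1$. Set $P_t(j,k)=R_t(j,k)/Z_t$, where $Z_t=\nu t$. This is Young's rule. We put $p=1$ when discussing it.
- **Exp($\eta$)**, with $0<\eta\le1$. Set $P_t=(I+Q_t)/2$, where $Q_t(j,k)=e^{\eta D_t(j,k)}/\sum_l e^{\eta D_t(j,l)}$. Here $Q_t$ is the Blum–Mansour matrix with Hedge in each row.

**Single-Loop Algorithm.** Each round has three stages.

1. **Regret update.** Row $j$ of $D_t$ changes in proportion to the mass on action $j$.
2. **Matrix update.** The new regrets define a new linear system (2).
3. **Warm-start tracking.** One multiplication moves the old distribution toward the solutions of that system.

> **Algorithm 1: Single-loop regret minimization**
>
> **Input:** a distribution $x_1$ and one of the three rules. Set $D_0=0$.
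>
> For $t=1,2,\dots$:
> 1. Play $x_t$, observe $u_t$, and set $D_t=D_{t-1}+r_t$.
> 2. Form $P_t$ from $D_t$.
> 3. Set $x_{t+1}=x_tP_t$.

The algorithm is deterministic and uses $\mathcal O(m^2)$ operations per round. Its regret is linked to its movement by

$$\sum_{j\ne k}P_t(j,k)\,r_t(j,k)=\langle x_{t+1}-x_t,u_t\rangle\le\tfrac12\|x_{t+1}-x_t\|_1.\tag{4}$$

## 4 Analysis

We first fix the setting and give two tools, and then develop the bounds. All proofs are in the appendices.

### 4.1 Definitions and Assumptions

**Assumption 1.** There are $m\ge2$ actions, and $u_t\in[0,1]^m$. The payoffs may depend arbitrarily on $x_1,\dots,x_t$.

**Definition (Regret).** The internal regret is $\mathrm{Int}_T=\max_{j,k}D_T(j,k)$. The swap regret is $\mathrm{Swap}_T=\sum_j\max_kD_T(j,k)$. Thus $\mathrm{Int}_T\le\mathrm{Swap}_T\le m\,\mathrm{Int}_T$.

**Definition (Lazy States).** A state $j$ of a stochastic matrix $P$ is *lazy* if $P(j,j)\ge1/2$. Let $\mathcal P$ be the set of $m\times m$ stochastic matrices with at most one non-lazy state.

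All three rules produce matrices in $\mathcal P$. For Exp, every state is lazy. For Poly and Time, the off-diagonal entries sum to at most one; for Time this uses $\sum_{j,k}R_t(j,k)\le(m-1)t$.

**Definition (Frozen Path Length).** For $x\in\mathbb R^m$ and $P\in\mathcal P$, let

$$V(x,P)=\sum_{w\ge0}\|xP^{w+1}-xP^w\|_1 .$$

We write $C$ for absolute constants and $C_p$ for constants depending only on $p$. The norm $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum.

### 4.2 Useful Lemmas

**Lemma 1 (Resolvent Bound).** *Let $P$ be an $n\times n$ stochastic matrix, $n\ge2$, with no transitions between distinct non-lazy states. Then the rational function $M_P(z)=(1-z)(I-zP)^{-1}$ has no pole in $|z|\le1$, and*

$$\max_{|z|=1}\|M_P(z)\|_{\infty\to\infty}\le40n.$$

The proof adapts the polygon argument that Dmitriev and Dynkin (1946) used to locate eigenvalues of stochastic matrices. The next lemma is a vector form of the Hankel-operator bound of Boyd and Doyle (1987).

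**Lemma 2.** *Let $a_w=bH^wK\in\mathbb R^m$, where $b\in\mathbb R^{1\times n}$, $H\in\mathbb R^{n\times n}$ and $K\in\mathbb R^{n\times m}$. If $\Gamma(z)=(1-z)\sum_{w\ge0}a_wz^w$ has no pole in $|z|\le1$, then*

$$\sum_{w\ge0}\|a_{w+1}-a_w\|_1\le2n\sqrt m\,\max_{|z|=1}\|\Gamma(z)\|_1 .$$

### 4.3 Regret Analysis

The analysis has four steps.

- **Bounding the Frozen Path Length.** We bound $V$ and its sensitivity to the matrix (Lemma 3).
- **Controlling the Tracking Error.** We use $V$ as a Lyapunov function when the matrix moves (Lemmas 4 and 5).
- **Accumulating the Tracking Error.** We construct a repeatable payoff cycle that turns lag into regret (Lemmas 6 and 7).
- **Regret Rates.** We combine these estimates in Theorems 8 and 9.

#### 4.3.1 Bounding the Frozen Path Length

**Lemma 3.** *Let $P,P'\in\mathcal P$.*

*(a) For every $x\in\mathbb R^m$, we have $V(x,P)\le80m^{5/2}\|x\|_1$.*

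*(b) Suppose $\delta(j)\ge0$ and $|P'(j,k)-P(j,k)|\le\delta(j)P(j,k)$ for all $j\neq k$. Then every distribution $x$ satisfies*

$$|V(x,P')-V(x,P)|\le Cm^{7/2}\sum_j\delta(j).$$

**Remark.** A chain may take arbitrarily long to converge, but the distance its distribution travels is bounded in terms of $m$ alone. By (4), this distance is what matters for regret.

#### 4.3.2 Controlling the Tracking Error

**Lemma 4 (Tracking without a Spectral Gap).** *Let $P_1,\dots,P_n\in\mathcal P$ satisfy $|P_{t+1}(j,k)-P_t(j,k)|\le\delta_t(j)P_t(j,k)$ for $j\ne k$, with $\delta_t(j)\ge0$. For arbitrary distributions $x_1,\dots,x_{n+1}$,*

$$\sum_{t=1}^n\|x_{t+1}-x_t\|_1\le Cm^{5/2}\Big(1+\sum_{t=1}^n\|x_{t+1}-x_tP_t\|_1\Big)+Cm^{7/2}\sum_{t=1}^{n-1}\sum_j\delta_t(j).$$

**Remark.** The bound consists of an initial error, update errors and target drift, as do the cumulative tracking bounds of Zhou et al. (2026). Powers of the dimension take the place of powers of the condition number.

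Exponential weights have small relative drift, so Lemma 4 applies to them directly. Polynomial weights can change by a large factor when a regret is near zero. We handle this by flooring the regrets at a level $h$, in the analysis only.

**Lemma 5.** *Consider Algorithm 1 with Poly($p$) or Time($\nu$). Let $h\ge1$, and let $J$ be an interval of $n$ rounds on which $Z_t\ge Z_*>0$. For Time, assume also that $t\ge h$ on $J$. Then*

$$\sum_{t\in J}\|x_{t+1}-x_t\|_1\le C_p\Big[m^{5/2}+m^{9/2}\,n\Big(\frac1h+\frac{h^p}{Z_*}\Big)\Big].$$

**Remark.** The last two terms balance at $h=Z_*^{1/(p+1)}$. At this scale, changing a regret by $h$ takes about as long as moving a constant amount of mass along its edge. The lower bound works at the same scale.

#### 4.3.3 Accumulating the Tracking Error

Let $m=3$, and consider Poly or Time. The *state* after round $t$ is $(x,D,Z)=(x_{t+1},D_t,Z_t)$. Name the regrets along the cycle $1\to2\to3\to1$ and their reverses:

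$$A=D(1,2),\quad F=D(2,3),\quad B=D(3,1),$$
$$A'=D(2,1),\quad F'=D(3,2),\quad B'=D(1,3).$$

Let $G=F_+^p+(A')_+^p$ be the total weight leaving action 2.

**Definition (Ready State).** Fix $\varepsilon\in(0,1)$. For $h>0$, a state is *$h$-ready* if:

- **(R1)** $h\le\varepsilon F$ and $h^{p+1}\le\varepsilon Z$. For Time, also $h\ge1/\varepsilon$.
- **(R2)** $|A|\le\varepsilon h$, $\;|B-h|\le\varepsilon h$, $\;B'\le\varepsilon h$, $\;F'\le-2h$, and $A'\le F$.
- **(R3)** $|x(3)-0.1|\le\varepsilon$ and $x(2)\le\varepsilon h^p/G$.

In the next two lemmas, $\varepsilon$ is a sufficiently small constant depending only on $p$ and $\nu$.

**Lemma 6 (One Cycle).** *From an $h$-ready state with values $F_0$ and $Z_0$, there is a payoff sequence of length $\mathcal O(Z_0/h^p)$ with the following properties.*

1. *Throughout the sequence, $F\ge F_0/2$.*
2. *At its end, $h^{p+1}/F_0^p\le F-F_0\le\varepsilon F_0$.*
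3. *At its end, (R2) and (R3) hold with any $h'\in[h,(1+\varepsilon)h]$ in place of $h$.*

*The implied constant depends only on $p$ and $\nu$.*

**Remark.** Since $F$ is large, action 2 holds only mass in transit from 1 to 3. The adversary rewards action 3 while that mass is present, which raises $F$. It penalizes action 3 after the transit has stopped, which restores the small regrets at almost no cost to $F$.

**Lemma 7 (Initialization).** *Fix any initial distribution on three actions.*

*(a) For Poly($p$), a finite payoff sequence reaches a state with $F\ge1/4$ that is $h$-ready for $h=\frac\varepsilon4F^{p/(p+1)}$.*

*(b) For Time($\nu$) and every large integer $\ell$, a sequence of $\ell^2+\mathcal O(\ell)$ payoffs reaches a state that is $h$-ready for $h=\varepsilon\ell/4$.*

#### 4.3.4 Regret Rates

> **Theorem 8.** *Consider Algorithm 1 under Assumption 1.*
>
> *(a) For every initial distribution, every payoff sequence and every $T$,*
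>
> $$\mathrm{Int}_T\le C_p\,m^4\,T^{\frac{p+1}{2p+1}}\quad\text{for Poly}(p),\qquad \mathrm{Int}_T\le C\sqrt\nu\,m^{9/4}\,T^{3/4}\quad\text{for Time}(\nu).$$
>
> *(b) Let $m=3$ and fix any initial distribution. For Poly($p$), there is a single infinite payoff sequence with $\mathrm{Int}_T\ge c\,T^{\frac{p+1}{2p+1}}$ for all large $T$. For Time($\nu$) and every large $T$, there is a payoff sequence with $\mathrm{Int}_T\ge c\,T^{3/4}$. Here $c>0$ depends only on $p$ and $\nu$.*
>
> *In particular, the worst-case regret of PI is $\Theta(T^{2/3})$.*

**Remark.** Part (b) extends to every $m>3$ by giving the extra actions zero payoff and zero initial mass. No regret involving them is then ever positive. For Poly, three actions are necessary: when $m=2$ and $Z_t>0$, the rows of $P_t$ coincide, so one step solves (2) exactly.

> **Theorem 9.** *Consider Algorithm 1 with Exp($\eta$) and $\eta=\sqrt{\log m/(m^{5/2}T)}$. Under Assumption 1, for every initial distribution,*
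>
> $$\mathrm{Swap}_T\le C\,m^{9/4}\sqrt{T\log m}.$$

**Remark.** Every algorithm has worst-case external regret $\Omega(\sqrt T)$ (Cesa-Bianchi and Lugosi, 2006), and swap regret is at least external regret. The order in $T$ is therefore optimal. With an exact solve, polynomial and exponential weights both attain $\sqrt T$. With one step, exponential weights still do, while no fixed degree $p\ge1$ does.

## 5 Conclusion

We have determined the cost in $T$ of replacing the stationary distribution by one warm-started power iteration. The regret exponent becomes $2/3$ for PI and $3/4$ for Young's rule, and remains $1/2$ for exponential weights. The tracking argument of single-loop bilevel optimization works without a contraction once error is measured by the frozen path length.

**Future Research Directions:** 1). Dimension dependence. We do not know whether Exp attains $\mathcal O(\sqrt{mT\log m})$ swap regret with one step. 2). Self-play. It is open whether an optimistic version of (3) retains the polylogarithmic regret that exact fixed points give in games.

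## A Proof of Lemma 1

**Step 1: a polygon inequality.** Let $f,g\in\mathbb C^n$ satisfy $(P-I)f=i\omega(f-g)$, with $\omega\ne0$ real and $\|g\|_\infty\le1$. We claim that

$$\rho:=\|f\|_\infty\le2\pi+n/\pi.\tag{5}$$

By conjugation, assume $\omega>0$. We may also assume $\rho>2\pi$. Let $\psi(\phi)=\max_j\operatorname{Re}(e^{-i\phi}f(j))$ be the support function of the polygon spanned by the values of $f$. The circle splits into at most $n$ arcs, on each of which a fixed index $j$ attains the maximum. Inside such an arc, $\psi'=\operatorname{Im}(e^{-i\phi}f(j))$ and $\psi''=-\psi$.

Since $(Pf)(j)$ lies in the polygon,

$$0\ge\operatorname{Re}\big(e^{-i\phi}((P-I)f)(j)\big)=-\omega\operatorname{Im}\big(e^{-i\phi}(f(j)-g(j))\big).$$

Hence $\psi'\ge-1$. The function $\psi$ is continuous and $2\pi$-periodic with maximum $\rho$, so $\psi\ge\rho-2\pi$ everywhere. On an arc with right endpoint $b$,

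$$\psi'(\phi)+1\ge\psi'(\phi)-\psi'(b^-)=\int_\phi^b\psi\ge(\rho-2\pi)(b-\phi).$$

Integrate over the circle. If the arcs have lengths $L_1,L_2,\dots$, then

$$2\pi\ge(\rho-2\pi)\sum_l L_l^2/2\ge(\rho-2\pi)\,2\pi^2/n,$$

which is (5).

**Step 2: a bound from laziness.** Let $|\zeta|=1$ and $s=\zeta-1\ne0$. Suppose $(\zeta I-P)f=sg$ with $\|g\|_\infty\le1$. The hypothesis on $P$ implies that a lazy state exists. Let $\rho'$ be the maximum of $|f|$ over lazy states.

A non-lazy state $j$ moves only to itself or to lazy states. Since $|\zeta-P(j,j)|\ge1-P(j,j)>1/2$, it satisfies $|f(j)|\le\rho'+2|s|$.

At a lazy state attaining $\rho'$, the row of $P-I/2$ is nonnegative and sums to $1/2$. Therefore

$$|\zeta-\tfrac12|\,\rho'\le\tfrac12(\rho'+2|s|)+|s|.$$

We have $|\zeta-\frac12|^2=\frac14+\frac12|s|^2$ and $|\zeta-\frac12|\le\frac32$, so $|\zeta-\frac12|-\frac12\ge|s|^2/4$. Thus $\rho'\le8/|s|$. Since $|s|\le2$,

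$$\|f\|_\infty\le16/|s|.\tag{6}$$

Taking $g=0$ and rescaling $f$ shows that $\zeta I-P$ is invertible.

**Step 3: conclusion.** If $|s|\ge1$, then (6) gives $\|f\|_\infty\le16$. Otherwise write $s=-|s|^2/2+i\omega$, where $|\omega|\ge\sqrt3|s|/2$. Then

$$(P-I)f=s(f-g)=i\omega(f-\tilde g),\qquad \tilde g=\frac{|s|^2f/2+sg}{i\omega}.$$

By (6), $\|\tilde g\|_\infty\le11$. Hence (5) gives $\|f\|_\infty\le11(2\pi+n/\pi)\le40n$.

For $z=1/\zeta$ we have $f=M_P(z)g$. This proves the bound on the unit circle away from $z=1$, and boundedness excludes a pole at $1$. For $|z|<1$, the matrix $I-zP$ is invertible. ∎

## B Proof of Lemma 2

Put $c_w=a_{w+1}-a_w=bH^w(H-I)K$. This is the coefficient of $z^{w+1}$ in $\Gamma$. Let $\gamma=\max_{|z|=1}\|\Gamma(z)\|_2$.

Fix $N\ge1$ and $\theta\in\{0,1\}$. Let $\mathcal H$ be the $N\times Nm$ matrix whose $(i,j)$ block is $c_{i+j+\theta}$, for $0\le i,j<N$. The factorization

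$$c_{i+j+\theta}=(bH^i)\big(H^{j+\theta}(H-I)K\big)$$

shows that $\mathcal H$ has rank at most $n$.

For a row vector $\alpha$, the $j$th block of $\alpha\mathcal H$ is the coefficient of $z^{j+\theta+1}$ in $\Gamma(z)\sum_i\alpha_iz^{-i}$. By Parseval's identity, the spectral norm of $\mathcal H$ is at most $\gamma$. Its nuclear norm is therefore at most $n\gamma$.

Let $W$ be block diagonal with blocks $c_{2i+\theta}/\|c_{2i+\theta}\|_2$, reading $0/0$ as zero. Its spectral norm is at most one, so

$$\sum_{i<N}\|c_{2i+\theta}\|_2=\operatorname{tr}(\mathcal HW^\top)\le n\gamma.$$

Sum over $\theta$, let $N\to\infty$, and use $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt m\|\cdot\|_2$. ∎

## C Proof of Lemma 3

For (a), apply Lemma 2 to $a_w=xP^w$. Here $\Gamma=xM_P$, which is bounded by Lemma 1.

For (b), change $P$ into $P'$ one row at a time. If the two matrices have different non-lazy states, change the row of the non-lazy state of $P$ first. All intermediate matrices then lie in $\mathcal P$. It thus suffices to treat matrices that differ only in row $j$, with $\delta=\delta(j)>0$.

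Put $v=e_j(P'-P)$, $q_w=(xP^w)(j)$ and $d_w=x(P')^w-xP^w$. Then

$$d_0=0,\qquad d_{w+1}=d_wP'+q_wv,\qquad |V(x,P')-V(x,P)|\le\sum_w\|d_{w+1}-d_w\|_1.\tag{7}$$

**A chain with signed excursions.** Define a chain on the $2m-1$ states $\{j\}\cup\{(k,\sigma):k\ne j,\ \sigma=\pm1\}$.

- From $(l,\sigma)$, it moves to $(k,\sigma)$ with probability $P(l,k)$ and to $j$ with probability $P(l,j)$.
- From $j$, it stays with probability $P(j,j)$ and moves to $(k,\sigma)$ with probability $\frac12\big(P(j,k)+\sigma v(k)/\delta\big)\ge0$.

There is no transition between the two copies of a state, so this chain satisfies the hypothesis of Lemma 1. Start it with mass $x(j)$ at $j$ and mass $x(k)/2$ at each $(k,\sigma)$. Forgetting the signs gives the chain $P$, so the mass at $j$ at time $w$ is $q_w$.

Let $y_w(k)$ be the mass at $(k,+1)$ minus the mass at $(k,-1)$, and set $y_w(j)=0$. Then $y_0=0$ and

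$$y_{w+1}(k)=(y_wP)(k)+q_wv(k)/\delta\qquad(k\ne j).$$

Write $\hat y(z)=\sum_wy_wz^w$, and similarly for other sequences. Lemma 1 gives

$$\|(1-z)\hat y(z)\|_1\le80m\qquad(|z|=1).\tag{8}$$

**Expressing $d$ through $y$.** Put $s_w=\sum_ky_w(k)$ and $a_w=\delta(y_w-s_we_j)$. Then

$$a_{w+1}=a_wP'+q_wv+\delta s_we_j(P'-I).$$

Indeed, the coordinates $k\ne j$ agree because $y_wP'=y_wP$, and both sides have coordinate sum zero. Subtract this from the recursion in (7) and take generating functions. Since $z(P'-I)(I-zP')^{-1}=M_{P'}(z)-I$, we obtain

$$\hat d(z)=\delta\big(\hat y(z)-\hat s(z)\,e_jM_{P'}(z)\big).$$

By (8) and Lemma 1, $\|(1-z)\hat d(z)\|_1\le80m(1+40m)\delta$ on the unit circle. The function $(1-z)\hat d=x(M_{P'}-M_P)$ has no pole in the closed disc. Finally, $d_w$ has the form required in Lemma 2 with $H=\operatorname{diag}(P',P)$ and $n=2m$. That lemma and (7) give the result. ∎

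## D Proof of Lemma 4

Let $\Lambda=80m^{5/2}$. The map $V(\cdot,P)$ is a seminorm, bounded by $\Lambda\|\cdot\|_1$ according to Lemma 3(a). By definition,

$$\|x_tP_t-x_t\|_1=V(x_t,P_t)-V(x_tP_t,P_t).$$

Consequently,

$$\|x_{t+1}-x_t\|_1\le V(x_t,P_t)-V(x_{t+1},P_t)+(1+\Lambda)\|x_{t+1}-x_tP_t\|_1.$$

After summing over $t$, the terms involving $V$ total at most

$$V(x_1,P_1)+\sum_{t=1}^{n-1}\big(V(x_{t+1},P_{t+1})-V(x_{t+1},P_t)\big).$$

Apply Lemma 3(a) to the first term and Lemma 3(b) to the others. ∎

## E Proof of Lemma 5

For $t\in J$ and $j\ne k$, define

$$\tilde Z_t=Z_t+m^2h^p,\qquad\tilde P_t(j,k)=\max\{R_t(j,k),h\}^p/\tilde Z_t.$$

Both rules satisfy $\sum_{j\ne k}R_t(j,k)^p\le Z_t$. So the entries just defined sum to at most one, and $\tilde P_t\in\mathcal P$. Moreover,

$$\sum_{j\ne k}|\tilde P_t(j,k)-P_t(j,k)|\le\frac{m^2h^p}{\tilde Z_t}+\Big(1-\frac{Z_t}{\tilde Z_t}\Big)\le\frac{2m^2h^p}{Z_*}.$$

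Hence $\|x_{t+1}-x_t\tilde P_t\|_1\le4m^2h^p/Z_*$.

Each regret changes by at most one per round. Each numerator of $\tilde P_t$ therefore changes by a factor of at most $(1+1/h)^p$ in either direction. The same is true of $\tilde Z_t$:

- For Time, this follows from $t\ge h$.
- For Poly, $\tilde Z_t^{1/p}\ge m^{2/p}h$, and by the triangle inequality in $\ell_p$ it changes by at most $m^{2/p}$ per round.

Thus Lemma 4 applies to $(\tilde P_t)$ with $\delta_t(j)=(1+1/h)^{2p}-1\le4^p/h$. Substituting these two estimates proves the claim. ∎

## F Proof of Lemma 6

Constants in this proof depend only on $p$ and $\nu$. The notation $o(1)$ refers to $\varepsilon\to0$, uniformly over $h$ and over $h$-ready states.

**The moves.** Adding a constant to all payoffs does not affect the algorithm, so the following payoffs are available for $|c|\le1$. Regrets that are not listed do not change.

- *Wait:* $u=0$.
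- *$A$-move:* $u=ce_2$. Then $\Delta A=cx(1)$, $\Delta F'=cx(3)$, and $\Delta F=\Delta A'=-cx(2)$.
- *$B$-move:* $u=-ce_3$. Then $\Delta B=\Delta F'=cx(3)$, $\Delta B'=-cx(1)$, and $\Delta F=-cx(2)$.

To *set* $A$ or $B$ to a value, repeat the corresponding move with $c=1$ or $c=-1$. Reduce $|c|$ in the last round to hit the value exactly. The cycle has six phases:

1. Set $B$ to $2h$.
2. Set $A$ to $2h$.
3. Wait until $x(3)\ge0.2$.
4. Set $B$ to $h$.
5. Set $A$ to $0$.
6. Wait until $x(3)\le0.1$.

With the updated regrets on the right-hand side, the mass on action 2 evolves as the convex combination

$$x^{\rm new}(2)=\Big(1-\frac GZ\Big)x(2)+\frac GZ\cdot\frac{x(1)A_+^p+x(3)(F')_+^p}{G}.\tag{9}$$

**Uniform estimates.** Let $G_0$ be the initial value of $G$, and put

$$\lambda=h^p/Z_0,\qquad\kappa=G_0/Z_0,\qquad\beta=(2h)^p/G_0.$$

Since $Z_0\ge G_0\ge F_0^p$, condition (R1) gives $\lambda\le\varepsilon\kappa\le\varepsilon$, $h\lambda\le\varepsilon$ and $\beta=\mathcal O(\varepsilon)$.

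We use induction over the successive updates of $D$ and $x$, with the hypothesis

$$x(3)\in[0.05,0.25],\quad x(1)\ge0.7,\quad F'\le0,\quad B'\le h,\quad G/G_0,\ Z/Z_0\in[\tfrac12,2].\tag{10}$$

The estimates below apply to partial phases as well, and they recover (10) with strict slack.

We always have $A,B\le2h$. Under (10), equation (9) gives $x(2)=\mathcal O(\beta)$. Since $\beta\kappa=2^p\lambda$, each coordinate of $x$ changes by $\mathcal O(\lambda)$ per round.

Each setting phase has $\sum|c|=\mathcal O(h)$ and lasts $\mathcal O(h+1)$ rounds. It therefore moves $x$ by $\mathcal O((h+1)\lambda)=o(1)$. Over the whole cycle, $F$ and $A'$ change by $\mathcal O(\beta h)=\mathcal O(\varepsilon^2F_0)$. Thus $G=(1+o(1))G_0$.

For Poly, $Z=G+\mathcal O(h^p)=(1+o(1))Z_0$. For Time, suppose the cycle starts after round $t_0$. The phase bounds below show that the elapsed time is $\mathcal O(1/\lambda)=\mathcal O(t_0/h)=o(t_0)$. So again $Z=(1+o(1))Z_0$.

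**Phase 1.** Here $x=(0.9,0,0.1)+o(1)$. By (R3), (9) and $A\le\varepsilon h$, we have $x(2)=o(\beta)$. Hence

$$\Delta B'=-(9+o(1))h,\qquad\Delta F'=(1+o(1))h,\qquad\Delta F\ge-o(\beta h).$$

**Phase 2.** Still $x=(0.9,0,0.1)+o(1)$, and (9) gives $x(2)\le(0.9+o(1))\beta$. Hence

$$\Delta F'=(\tfrac29+o(1))h,\qquad\Delta F=\Delta A'\ge-(2+o(1))\beta h.$$

**Phase 3.** Throughout this phase, $x(1)\ge0.8-o(1)$. Let $n_0=\lceil(\kappa\lambda)^{-1/2}\rceil$, so that $n_0\lambda=o(1)$ and $n_0\kappa\ge\varepsilon^{-1/2}$. In the first $n_0$ rounds, $x$ moves by $o(1)$. From then on, (9) gives

$$x(2)\ge(0.8-o(1))\beta.\tag{11}$$

Since $A'\le(1+o(1))F$, we have $F^p\ge(\frac12-o(1))G$. In each further round of the phase, $x(3)$ therefore increases by at least

$$\frac{x(2)F^p-x(3)(2h)^p}{Z}\ge(0.2-o(1))\frac{(2h)^p}{Z}.$$

The phase ends within $\mathcal O(1/\lambda)$ rounds, with $x=(0.8,0,0.2)+o(1)$.

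**Phase 4.** Since $A=2h$, inequality (11) remains valid. Hence

$$\Delta B'=(4+o(1))h,\qquad\Delta F'=-h,\qquad\Delta F\ge(4-o(1))\beta h.$$

**Phase 5.** Here $\Delta F'=-(\frac12+o(1))h$ and $\Delta F=\Delta A'\ge0$.

**Phase 6.** Now $A=0$ and $B',F'<0$, so no mass leaves action 1 and none enters action 2. The sum $x(2)+x(3)$ decreases by at least $0.1h^p/Z$ per round. As $x(3)$ must fall by $0.1+o(1)$ in steps of size $\mathcal O(\lambda)$, the phase lasts $\Theta(1/\lambda)$ rounds. By (9), at its end

$$x(2)\le\mathcal O(\beta)e^{-\Omega(\kappa/\lambda)}\le\mathcal O(\beta)e^{-\Omega(1/\varepsilon)}\le\varepsilon h^p/G.$$

The last round lowers $x(3)$ by at most $0.25h^p/Z\le\varepsilon$. This proves (R3) for every $h'\ge h$.

**Totals.** The cycle ends with $A=0$ and $B=h$. The regret $B'$ never exceeds its initial value and ends below $-4h$. The regret $F'$ never exceeds $(-2+\frac{11}9+o(1))h<0$. Its net change is $-(\frac5{18}+o(1))h$, so it ends below $-2.25h$.

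The difference $F-A'$ changes only in Phases 1 and 4, and its net change is positive. This completes the induction for (10) and proves (R2) for every $h'\in[h,(1+\varepsilon)h]$.

Finally, $G_0\le2F_0^p$, so the net change of $F$ is at least

$$(2-o(1))\beta h\ge\beta h\ge h^{p+1}/F_0^p.$$

The bound $|F-F_0|=\mathcal O(\varepsilon^2F_0)$ gives the remaining claims. ∎

## G Proof of Lemma 7

Put $\ell=1$ for Poly. Fix $\varepsilon$, and then take $\xi>0$ small. For Time, take $\ell$ large in terms of both. In this proof, $o(1)$ refers to $\xi\to0$, uniformly in such $\ell$. We use the moves of Appendix F.

**Step 0: gather the mass on action 2.** Make one $A$-move with $c=\xi$. Then $A,F'\in[0,\xi]$, $F=A'\in[-\xi,0]$ and $B=B'=0$. Every action other than 2 that has positive mass now has positive regret toward 2.

Under waiting, $x$ therefore converges to $e_2$. For Time, this uses $\sum_t1/t=\infty$. For Poly, wait until $x(2)\ge1-\xi$. For Time, wait until round $\ell^2$, when the same inequality holds.

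**Step 1: create the large regret.** Make $\ell$ $B$-moves with $c=-1$. Since $B,A'\le0$, no mass enters action 1. Hence $x(1)\le\xi$ and $B'\le\xi\ell$.

Each of these rounds is played with $x(2)\ge(1-\xi)/2$. For Poly there is only one round. For Time, the probability of leaving action 2 is at most $\ell/(\nu\ell^2)\le1/(2\ell)$ per round. At the end of the step, $\ell/3\le F\le\ell$ and $-\ell\le B\le0$.

The remaining steps last $\mathcal O_{\varepsilon,\xi}(\ell)$ rounds and change $F$ by $o(\ell)$. Throughout them, both rules have $Z=\Theta(\ell^{p+1})$ and $G/Z=\Theta(1/\ell)$.

**Step 2: move the mass to action 3.** Wait $\lceil\ell\log(1/\xi)\rceil$ rounds. Since $A,F'\le\xi$, equation (9) gives $x(2)=o(1)$, and hence $x(3)=1-o(1)$. The bounds $A,F'\le\xi$ persist below, so $x(2)$ remains $o(1)$.

**Step 3: make $F'$ negative.** Make $\ell$ $A$-moves with $c=-1$. Action 3 loses only $o(1)$ mass, because $B\le0$ and $F'\le\xi$. Thus $A$, $A'$ and $F$ change by $o(\ell)$. Since $B$-moves preserve $F'-B$, we now have

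$$F'-B=-(1-o(1))\ell.$$

**Step 4: open the edge $3\to1$.** Define $h$ as in the lemma, using the current $F$ for Poly. In both cases $h=\Theta(\varepsilon\ell)$. Set $B$ to $h$.

No mass leaves action 3 while $B\le0$. In the $\mathcal O(h+1)$ remaining rounds it loses $\mathcal O((h+1)h^p/Z)=\mathcal O(\varepsilon)$. Setting $B$ thus takes $\mathcal O(\ell)$ rounds and changes $F$ by $o(\ell)$. It does not increase $B'$, and it keeps $F'\le h-(1-o(1))\ell\le-3h$.

Now wait until $x(3)\le0.1$. Each round lowers $x(3)$ by at least $0.1h^p/Z-o(1/\ell)$ and by at most $h^p/Z\le\varepsilon$. The wait therefore lasts $\mathcal O_\varepsilon(\ell)$ rounds and ends with $|x(3)-0.1|\le\varepsilon$.

At this point $F\ge\ell/4$ and $x(2)=o(1)$, while $|A|$, $(A')_+$ and $(B')_+$ are $o(\ell)$. For Poly, recomputing $h$ from the final $F$ changes it by a factor $1+o(1)$. Hence (R2) and (R3) hold for small $\xi$. Condition (R1) follows from the choice of $h$, using $Z\ge F^p$ for Poly and $Z\ge2\ell^2$ for Time. ∎

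## H Proof of Theorem 8

**Upper bound for Poly.** Let $y_t$ be the entrywise $\ell_{p+1}$ norm of $R_t$. Then $\mathrm{Int}_t\le y_t$ and $y_t^p\le Z_t\le m\,y_t^p$. If $y_t>0$, Hölder's inequality gives $y_{t-1}\ge\langle R_t^p,D_{t-1}\rangle/y_t^p$, where the power is entrywise. By (4),

$$y_t-y_{t-1}\le\frac{\langle R_t^p,r_t\rangle}{y_t^p}\le m\|x_{t+1}-x_t\|_1.$$

Put $Y=(m^{11/2}T)^{(p+1)/(2p+1)}$, and let $\tau\in\{0,\dots,T\}$ be the last index with $y_\tau\le Y$. If $\tau<T$, apply Lemma 5 on $(\tau,T]$ with $Z_*=Y^p$ and $h=Y^{p/(p+1)}$. In either case,

$$y_T\le Y+C_p\big(m^{7/2}+m^{11/2}TY^{-p/(p+1)}\big)=Y+C_p(m^{7/2}+Y).$$

Since $(p+1)/(2p+1)\le2/3$, this is at most $C_pm^4T^{(p+1)/(2p+1)}$.

**Upper bound for Time.** Let $y_t$ be the Frobenius norm of $R_t$. Convexity and (4) give

$$y_t^2-y_{t-1}^2\le2\langle R_t,r_t\rangle\le\nu t\,\|x_{t+1}-x_t\|_1.$$

On each dyadic block $[n,2n)\cap[1,T]$, apply Lemma 5 with $Z_*=\nu n$ and $h=\sqrt n$. The movement on that block is at most $Cm^{9/2}\sqrt n$. Summing over the blocks yields $y_T^2\le C\nu m^{9/2}T^{3/2}$.

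**Lower bound for Poly.** Start with Lemma 7(a). Then apply Lemma 6 repeatedly, each time with $h=\frac\varepsilon4F^{p/(p+1)}$ for the current $F$. Between cycles, $h$ grows by a factor of at most $1+\varepsilon$, so (R2) and (R3) persist. Condition (R1) persists because $F\ge1/4$ and $Z\ge F^p$.

In a ready state, $Z=\mathcal O(F^p)$. Each cycle therefore lasts $\mathcal O(F^{p/(p+1)})$ rounds and raises $F$ by at least $(\varepsilon/4)^{p+1}$.

Let $T_0$ be the length of the initialization. For $T>T_0$, let $F_*$ be the value of $F$ at the start of the cycle containing round $T$. At most $\mathcal O(F_*)$ cycles have started by then, so

$$T\le T_0+\mathcal O\big(F_*^{(2p+1)/(p+1)}\big).$$

Since $\mathrm{Int}_T\ge D_T(2,3)\ge F_*/2$, the claim follows for $T\ge2T_0$.

**Lower bound for Time.** Apply Lemma 7(b) with $\ell=\lfloor\sqrt{T/2}\rfloor$. For large $T$, the initialization ends before round $3T/4$. Then repeat Lemma 6 with the fixed value $h=\varepsilon\ell/4$. Condition (R1) persists because $F$ and $Z$ increase from one cycle to the next.

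A cycle that starts before round $T$ lasts $\mathcal O(T/h)=\mathcal O(\sqrt T)$ rounds, so $\Omega(\sqrt T)$ cycles are completed by round $T$. Each raises $F^2$ by at least $2h^2=\Omega(T)$. An unfinished cycle can at most halve $F$. Hence $D_T(2,3)=\Omega(T^{3/4})$. ∎

## I Proof of Theorem 9

Define the convex function

$$\Psi(D)=\frac1\eta\sum_j\log\sum_ke^{\eta D(j,k)}.$$

It satisfies $\Psi(0)=m\log m/\eta$, $\Psi(D_T)\ge\mathrm{Swap}_T$ and $\nabla\Psi(D_t)=Q_t$. Off the diagonal $Q_t=2P_t$, and $r_t$ has zero diagonal. Convexity and (4) therefore give

$$\Psi(D_t)-\Psi(D_{t-1})\le\langle Q_t,r_t\rangle\le\|x_{t+1}-x_t\|_1.$$

Next,

$$\frac{Q_{t+1}(j,k)}{Q_t(j,k)}=\frac{e^{\eta x_{t+1}(j)u_{t+1}(k)}}{\sum_lQ_t(j,l)e^{\eta x_{t+1}(j)u_{t+1}(l)}}\in\big[e^{-\eta x_{t+1}(j)},\,e^{\eta x_{t+1}(j)}\big].$$

Since $\eta\le1$, Lemma 4 applies with $\delta_t(j)=2\eta x_{t+1}(j)$. These numbers sum to $2\eta$ over $j$, and the update errors $x_{t+1}-x_tP_t$ vanish. Consequently,

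$$\mathrm{Swap}_T\le\frac{m\log m}\eta+Cm^{5/2}+Cm^{7/2}\eta T.$$

With the stated $\eta$, the first and third terms are $\mathcal O(m^{9/4}\sqrt{T\log m})$. So is the second when $T\ge\sqrt m$. For $T<\sqrt m$, the bound $\mathrm{Swap}_T\le T$ suffices. ∎

## J Discussions of Related Work

Table 1 compares the rates. For fixed $m$, internal and swap regret have the same order in $T$.

**Table 1.** Worst-case regret over payoffs and initial distributions, for fixed $m\ge3$.

| Type | Rule | Earlier bound | This paper |
|---|---|---|---|
| Exact solve | Polynomial or exponential weights | $\mathcal O(\sqrt T)$ (Cesa-Bianchi and Lugosi, 2003) | – |
| Single-loop | Time($\nu$) | $o(T)$ (Young, 2004) | $\Theta(T^{3/4})$ |
| Single-loop | PI | $\mathcal O(T^{9/10})$ (Greenwald et al., 2008) | $\Theta(T^{2/3})$ |
| Single-loop | Poly($p$), $p>1$ | – | $\Theta(T^{(p+1)/(2p+1)})$ |
| Single-loop | Exp($\eta$) | – | $\Theta(\sqrt T)$ |

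PI and Young's rule define the same linear system (2), since they differ only by a scalar multiple of $I-P_t$. They therefore coincide when the system is solved exactly. Their exponents $2/3$ and $3/4$ differ only because of the step size used to track it.
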